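# Minimax identification of jumps of the derivative in multivariate regression with a rough random design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the model $\eta_i=f(\xi_i)+\varepsilon_i$, where $f$ is continuous on $[0,1]^d$ and has a Lipschitz gradient except across separated hyperplanes $x_1=t_l$. The design is geometrically strongly mixing, and its unknown density is only bounded above and below. The noise is independent of the design and has bounded second moments. We find the minimax exponent for detecting the jumps of the derivative, and for estimating their heights when these are constant along the hyperplanes. The rate is $n^{-1/5+o(1)}$ for $d\le5$ and
$$n^{-\frac{7d-1}{d(5d+9)}+o(1)}\qquad\text{for } d\ge6 .$$
It is attained by second differences over nearly collinear triples of design points. Their bias is small because the X-ray transform smooths every bounded density. For $d\ge6$, no test whose errors are controlled conditionally on the design attains this rate, even with a uniform design and Gaussian noise. We also find the minimax exponent for the locations when the heights are bounded away from zero.

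*Keywords:* Derivative; Jump; Minimax rate; Random design; X-ray transform

## 1. Introduction

A jump of the derivative, or kink, marks a threshold at which a response changes its slope. Such thresholds arise in nonlinear time series and in regression kink designs (Card et al., 2015). Usually the response also depends on other covariates, whose distribution is unknown.

With a single covariate the problem is well understood. Müller (1992) used boundary kernels, and Wang (1995, 1999) and Raimondo (1998) used wavelets. Goldenshluger et al. (2006) and Cheng and Raimondo (2008) obtained optimal location rates. When the derivative is piecewise Lipschitz, the benchmark rates are $n^{-1/5}$ for heights and $n^{-2/5}$ for locations. Luan and Xie (2001) turned to random designs with correlated noise. They estimated the number, locations and heights consistently, assuming bounds on the design density but no smoothness. Wishart and Kulik (2010) gave location rates for smoother functions under long memory.

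We ask how accurately these three quantities can be identified when there are $d-1$ further covariates and the density is still only bounded. The further covariates cannot be ignored, because the marginal regression on $x_1$ inherits the roughness of the density. Reweighting, as Frölich and Huber (2019) do for discontinuities, needs a smooth density. To our knowledge the minimax rates were not known.

A heuristic shows what happens in high dimension. The gradient of $f$ can be estimated with a bias of the order of the design spacing $b\approx n^{-1/d}$. Consider three points that span a length $r\le b$ across a threshold and lie within distance $w$ of a line. There are about $n^3r^{d+2}w^{d-1}$ such triples. Their gradient-corrected second difference has signal $hr$, where $h$ is the height, and bias $r^2+wb$. Balancing these terms suggests the exponent
$$\alpha_*=\frac{4d-1}{d(3d+4)}.$$
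We prove that for $d\ge6$ this exponent cannot be improved conditionally on the design. That is the setting of the optimal linear procedures of Armstrong and Kolesár (2018) and Imbens and Wager (2019).

Yet $\alpha_*$ is not the minimax exponent. The sign of the term $wb$ depends on which side of the line the middle point falls, and a bounded density cannot favour one side for most lines at once. Averaging over lines reduces this term to $w^2b/r$, which gives the exponent in the abstract. We also prove that no further cancellation can improve that exponent.

The closest earlier work concerns estimation of the noise variance under a rough design. Aronow and Lopatto (2026) and Dobriban et al. (2026) correct close pairs of observations by a fit at a coarser scale, and our location step uses this idea. Our lower bound follows the scheme of Aronow and Lopatto: match density-weighted moments, measure the cost of an interpolant by writing it as a sum of products, and reweight the priors to cancel the normalisation. The new ingredients are the cancellation over collinear triples (Lemma A.3) and a multiscale interpolant whose cost matches it (Lemmas A.7 and A.8). The half-derivative gain of the X-ray transform is classical (Natterer, 1986), as is the median of blocks (Nemirovsky and Yudin, 1983). That a random design protects against dependent noise is known from Yang (2001).

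Section 2 states the model. Section 3 gives the estimators and the theorems, and Section 4 compares the exponents. The proofs are in the appendix.

## 2. Preliminaries

We observe
$$\eta_i=f(\xi_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{2.1}$$
with $\xi_i\in\mathbb R^d$. Observations outside $[0,1]^d$ are never used. A prime denotes the last $d-1$ coordinates of a vector, so that $x=(x_1,x')$. Fix $L>0$, $M>1$, $0<\tau\le1/4$ and $0<\varrho<1$.

**(A1)** The function $f$ is continuous on $[0,1]^d$. There are $q\ge0$ and $0=t_0<t_1<\dots<t_{q+1}=1$ with $t_{l+1}-t_l\ge\tau$ such that, on each slab $t_l<x_1<t_{l+1}$, we have $|f|\le L$, $|\nabla f|\le L$, and $\nabla f$ is $L$-Lipschitz.

**(A2)** The sequence $\{\xi_i\}$ is strictly stationary, and its strong mixing coefficient at lag $u$ is at most $M\varrho^u$. On $[0,1]^d$ its marginal law has a density $p$ with $1/M\le p\le M$.

**(A3)** The sequence $\{\varepsilon_i\}$ is independent of $\{\xi_i\}$, and $E\varepsilon_i^2\le M$.

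The noise need not be stationary, centred or weakly dependent. For $d=1$, every model of Luan and Xie (2001) satisfies (A1)–(A3) for suitable constants. The lower bounds hold in the following submodel.

**(G)** The $\xi_i$ are i.i.d. on $[0,1]^d$ with $1/M\le p\le M$. The $\varepsilon_i$ are i.i.d. $N(0,1)$ and independent of the design.

The height of the $l$th jump is the Lipschitz function
$$h_l(x')=\partial_1f(t_l+0,x')-\partial_1f(t_l-0,x').$$
Let $\mathcal F(a)$ be the set of $f$ satisfying (A1) with $|h_l(x')|\ge a$ for all $l$ and $x'$. It contains the functions with $q=0$. Since $f$ is continuous, the one-sided limits of $\nabla'f$ agree at each threshold, so $\nabla'f$ is Lipschitz on the whole cube.

Put $\alpha=1/5$ and $\beta=2/5$ for $d\le5$, and
$$\alpha=\frac{7d-1}{d(5d+9)},\qquad \beta=\frac{3d+1}{d(d+3)}\qquad\text{for } d\ge5. \tag{2.2}$$
The two definitions agree at $d=5$.

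We use the division rule of Luan and Xie (2001). To form the $s$-division of a finite set of reals, take as the first group all elements within $s$ of the smallest one, remove them, and repeat.

## 3. Main results

If $d<5$, append $5-d$ independent uniform coordinates to each $\xi_i$. The assumptions are preserved, so it suffices to define the estimators for $d\ge5$. Set
$$r=n^{-\alpha},\quad w=(r^3n^{1/d})^{1/2},\quad \rho=n^{1/d-\beta},\quad b=n^{-1/d}\log^2n,\quad \mathcal W=[\tfrac14,\tfrac34]^{d-1}.$$
A ratio or interpolant that is undefined is set to zero.

**Blocks.** Let $u=\lceil\log^2n\rceil$ and keep every $u$th observation. Replace each retained design point in the cube by an independent uniform point of its cell in the grid of mesh $1/n$. Form $3u$ disjoint blocks. Each consists of a main half and a pilot half of $m=\lfloor n/(6u^2)\rfloor$ observations each. Let $\iota\in\{0,1,2\}$ be the block number modulo 3.

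**Pilot gradients.** Given $(s,x')$, let $c=(s,c')$, where $c'$ is the point of $b\mathbb Z^{d-1}$ nearest to $x'$. Take the pilot points nearest to $c,c+be_1,\dots,c+be_d$. Let $\hat G(s,x')$ be the gradient of the affine function that interpolates their responses.

**Tube coefficients.** Let $\phi_w$ be the uniform density on the ball of radius $w$ about the origin of $\mathbb R^{d-1}$. Fix a position $t$, a scale $R\in\{r,10r\}$ and a sign $\pm$, and write $s_x=\pm(x_1-t)/R$. Define
$$W_0(x,y,z)=\int_{|\nu|\le1}\int_{\mathbb R^{d-1}}\prod_{\zeta\in\{x,y,z\}}\phi_w\big(\zeta'-c-(\zeta_1-t)\nu\big)\,dc\,d\nu .$$
This measures the set of tubes of radius $w$ that contain all three points. Let $W=W_0$ if
$$s_x\in[-4,-3],\quad s_y\in[-2,-1],\quad s_z\in[1,2],\quad x'\in\mathcal W,$$
and let $W=0$ otherwise. The second difference
$$\Gamma F=(s_z-s_y)F(x)-(s_z-s_x)F(y)+(s_y-s_x)F(z)$$
vanishes on affine functions of the first coordinate. Let $\gamma$ be the vector obtained by applying $\Gamma$ to $\zeta\mapsto\zeta'$. Summing over ordered triples of distinct main points, put
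$$N^\pm=\sum W\{\Gamma\eta-\hat G(t+4\iota b,x')'\cdot\gamma\},$$
$$D^\pm=\sum W(s_y-s_x),\qquad E^\pm=\sum W(s_y-s_x)s_z .$$
Let $\hat H_R(t)$ be the median over the blocks of
$$\frac{N^+/D^++N^-/D^-}{R\,(E^+/D^++E^-/D^-)}. \tag{3.1}$$

**Number and heights.** Apply the $8r$-division to
$$\{t\in r\mathbb Z\cap[20b,1-20b]:\ |\hat H_r(t)|>r\log^7n\}.$$
Let $\hat q$ be the number of groups and $\tilde t_l$ the smallest element of the $l$th group. Put $\hat h_l=\hat H_{10r}(\tilde t_l)$.

**Locations.** For $v\in\{4r,\rho\}$, consider the pairs of main points with
$$t-x_1\in[v,2v],\quad y_1-t\in[v,2v],\quad x'\in\mathcal W,\quad |x'-y'|\le v .$$
Write $o=(t,x')$ and $\hat G^\pm=\hat G(t\pm4b,x')$. Let $U$ and $J$ be the averages over these pairs of, respectively,
$$\eta_y-\eta_x-\hat G^+\cdot(y-o)+\hat G^-\cdot(x-o)\qquad\text{and}\qquad \hat G_1^+-\hat G_1^- .$$
Let $\hat T_v(t)$ be the median over the blocks of $t-U/J$. Let $\bar t_l$ be the point of $\rho\mathbb Z$ nearest to $\hat T_{4r}(\tilde t_l)$, and put $\hat t_l=\hat T_\rho(\bar t_l)$.

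None of these steps uses $p$, $L$, $M$, $\tau$ or $\varrho$.

**Theorem 3.1.** *Let $d\ge1$. The following hold with probability tending to one, uniformly over the designs and noises satisfying (A2) and (A3).*

1. *Uniformly over $f\in\mathcal F(3n^{-\alpha}\log^7n)$, we have $\hat q=q$ and, for all $l$,*
$$\min h_l-n^{-\alpha}\log^7n\le\hat h_l\le\max h_l+n^{-\alpha}\log^7n .$$
*In particular, a constant height is estimated to within $n^{-\alpha}\log^7n$.*
2. *For fixed $a>0$, uniformly over $f\in\mathcal F(a)$, we have $|\hat t_l-t_l|\le n^{-\beta}\log^7n$ for all $l$.*

The next theorem shows that both exponents are optimal.

**Theorem 3.2.** *Assume (A1) and (G). Let $d\ge1$, $0<a\le L/2$ and $0<\delta\le1/10$. For each of the following problems, the infimum over tests of the sum of the two maximal error probabilities tends to one. The maxima are over $f$ and $p$.*

1. *$q=0$, against $q=1$, $t_1=1/2$, $h_1\equiv n^{-\alpha-\delta}$.*
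2. *Given $q=1$ and $t_1=1/2$: $h_1\equiv a$, against $h_1\equiv a+n^{-\alpha-\delta}$.*
3. *Given $q=1$ and $h_1\equiv a$: $t_1=1/2$, against $t_1=1/2+n^{-\beta-\delta}$.*

*This remains true if $p$ is restricted by $\sup|p-1|\le C/\log n$, for a suitable constant $C$.*

Finally, conditioning on the design costs a power of $n$. Note that
$$\alpha-\alpha_*=\frac{(d-1)(d-5)}{d(5d+9)(3d+4)}>0\qquad (d\ge6).$$

**Theorem 3.3.** *Assume (G) with a fixed, possibly known, density. Let $d\ge6$ and $0<\delta\le1/10$. With probability tending to one there are functions $f_0,f_1$ satisfying (A1), which may depend on the design, such that:*

- *$f_0$ has $q=0$, and $f_1$ has $q=1$, $t_1=1/2$ and $h_1\equiv n^{-\alpha_*-\delta}$;*
- *the two conditional laws of the responses given the design are at total variation distance $o(1)$.*

Thus, for small $\delta$, jumps of height $n^{-\alpha_*-\delta}$ are detected by Theorem 3.1, but by no test whose conditional error probabilities are uniformly small over the class.

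## 4. Numerical comparison of the exponents

| $d$ | detection and heights, $\alpha$ | conditional bound, $\alpha_*$ | locations, $\beta$ |
|---|---|---|---|
| $\le5$ | 0.2000 | – | 0.4000 |
| 6 | 0.1752 | 0.1742 | 0.3519 |
| 10 | 0.1169 | 0.1147 | 0.2385 |
| 20 | 0.0638 | 0.0617 | 0.1326 |
| $\to\infty$ | $\sim7/(5d)$ | $\sim4/(3d)$ | $\sim3/d$ |

Up to four additional covariates leave the exponents unchanged, however rough their density. The gap between $\alpha$ and $\alpha_*$ is numerically small, but it shows that conditioning on the design can lose the minimax rate even when nothing is known about the smoothness of the density.

The results are asymptotic and we report no simulations. The powers of $\log n$ are not optimised, and the upper and lower bounds match only up to a factor $n^{o(1)}$. Smoother pieces and curved thresholds are not treated.

## Appendix

Throughout, $n$ is large. Constants may depend on $d,L,M,\tau,\varrho,a,\delta$, and all $O_P$ bounds are uniform. Lemmas A.1–A.5 concern the estimators, with $d\ge5$. Lemmas A.6–A.8 concern the lower bounds.

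From (2.2) one checks that $1/d\le\alpha\le1/5$, $2/d\le\beta<3/d$ and
$$w\le r,\qquad \rho\le r\le n^{-1/d},\qquad n^3r^{d+6}w^{d-1}=1,\qquad n^2\rho^{d+1}=n^{2\beta}, \tag{A.1}$$
$$nr^5\ge1,\qquad n^2r^{d+5}\ge1,\qquad w^2b^{d-3}\le r^4\log^4n . \tag{A.2}$$
Here $\rho\le r$ reduces to $(d+1)(d-5)\ge0$, and $n^2r^{d+5}\ge1$ reduces to $(3d-1)(d-5)\ge0$.

**Lemma A.1.** *The joint law of the retained and replaced design points $X_i$ is within total variation $o(1)$ of an i.i.d. law whose density on the cube lies in $[1/M,M]$.*

**Proof.** Label each retained point by its grid cell, with one extra label for the complement of the cube. Points with that label may be moved to one fixed exterior point. For each of the $n^d+1$ labels, the conditional probability of that label given the earlier labels differs from its unconditional probability by at most $2M\varrho^u$ in $L^1$. By telescoping, the labels are within total variation $n(n^d+1)M\varrho^u=o(1)$ of independent ones. The $X_i$ are generated independently from the labels, and their density consists of cell averages of $p$. □

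In Lemmas A.2–A.5 we consider one block with i.i.d. points and responses $f(X_i)+\varepsilon_i$. The noise values are fixed. We assume that the block is *quiet*, meaning that the mean of $\varepsilon_i^2$ over each half is at most $\log n$.

Since $mb^d\asymp\log^{2d-4}n$, with probability tending to one every ball of radius $b/(10d)$ centred in the cube contains a pilot point of the cube. We work on this event. The interpolation simplices are then uniformly nondegenerate. Hence $\hat G$ is a combination of $d+1$ responses, with coefficients that are $O(1/b)$ and sum to zero. Split it as $\hat G=G^f+G^\varepsilon$. By Taylor's formula,
$$G^f(s,x')=\nabla f(s,x')+O(b)\qquad\text{if no }t_l\text{ lies in }[s-b,s+2b]. \tag{A.3}$$
A *cell* will mean a set of points $x'$ with the same $c'$. For fixed $s$, each pilot point serves at most $d+1$ cells.

**Lemma A.2.** *Let $W_I\ge0$ be a bounded function of an ordered pair or triple $I$ of distinct main points. Let $x$ be its first point, and let $W_I=0$ unless $x'\in\mathcal W$. Put*
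$$\mu=E\sum_IW_I,\qquad \upsilon=\mu^{-2}\sum_{I\cap I^*\ne\emptyset}EW_IW_{I^*}.$$
*Suppose that the tuples with $x'$ in any one cell contribute at most $Cb^{d-1}\mu$ to $\mu$. Then:*

1. *For a bounded function $F_I$ of the points, $\operatorname{Var}\sum W_IF_I\le\upsilon\mu^2\sup F^2$.*
2. *Let $\Gamma_I\varepsilon$ be a combination of the noise values in $I$, whose coefficients are bounded functions of the points and sum to zero. Then $\sum W_I\Gamma_I\varepsilon=O_P(\mu\sqrt{\upsilon\log n})$.*
3. *If the vector function $g_I$ of the points satisfies $|g_I|\le g$, then*
$$\sum W_I\,g_I\cdot G^\varepsilon(s,x')=O_P\Big(\mu gb^{-1}\sqrt{(\upsilon+b^{d-1})\log n}\Big).$$

**Proof.** Disjoint tuples are independent, which gives (1).

The sums in (2) and (3) have the form $\sum a_i\varepsilon_i$ over one half. The weights sum to zero, and they are permuted when the points of that half are permuted. Condition on the other half and on the unordered points of this half. All orderings are equally likely, so the conditional mean of $a_ia_j$ for $i\ne j$ is $-\sum a_k^2/(m(m-1))$. The conditional second moment of $\sum a_i\varepsilon_i$ is therefore at most
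$$\frac{\sum\varepsilon_i^2}{m-1}\sum a_i^2\le2\log n\sum a_i^2 .$$
In (2), $E\sum a_i^2\le C\upsilon\mu^2$. In (3), let $S_B$ be the sum of $W_I$ over the tuples with $x'$ in the cell $B$. Then $\sum a_i^2\le C(g/b)^2\sum_BS_B^2$, and
$$\sum_BES_B^2\le\upsilon\mu^2+\sum_B(ES_B)^2\le C(\upsilon+b^{d-1})\mu^2.\qquad\square$$

The next lemma is the source of the gain over $\alpha_*$. Taking absolute values inside the integral would give only $CR^3w$.

**Lemma A.3.** *Let $F_1,F_2,F_3$ be measurable, bounded by one, and supported in $\{|x_1-t|\le4R,\ x'\in[0,1]^{d-1}\}$. Then*
$$\Big|\iiint F_1(x)F_2(y)F_3(z)\,W_0(x,y,z)\,\gamma\;dx\,dy\,dz\Big|\le CR^2w^2 .$$

**Proof.** Define the X-ray transforms
$$A_i(c,\nu)=\int F_i(t+Rs,\ c+Rs\nu)\,ds,$$
which are bounded by 8. For functions of $c\in\mathbb R^{d-1}$ let
$$[A]^2=\int|\omega|\,|\hat A(\omega)|^2d\omega=C_d\iint\frac{|A(c)-A(\tilde c)|^2}{|c-\tilde c|^{d}}\,dc\,d\tilde c .$$
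The first formula gives $|\int B\,\nabla A|\le C[A][B]$ and $[k*A]\le\|k\|_1[A]$. The second gives $[AB]\le\|A\|_\infty[B]+\|B\|_\infty[A]$.

Let $\hat F_i(s,\omega)$ be the Fourier transform of $F_i(t+Rs,\cdot)$. Then
$$\hat A_i(\omega,\nu)=\int\hat F_i(s,\omega)e^{\mathrm iRs\,\nu\cdot\omega}ds .$$
Apply Plancherel's theorem in the component of $\nu$ along $\omega$. The other components range over a bounded set, so
$$\int_{|\nu|\le1}|\hat A_i(\omega,\nu)|^2d\nu\le\frac{C}{R|\omega|}\int|\hat F_i(s,\omega)|^2ds .$$
Multiplying by $|\omega|$ and integrating gives
$$\int_{|\nu|\le1}[A_i(\cdot,\nu)]^2d\nu\le C/R. \tag{A.4}$$

Inside the integral defining $W_0$, we may compute $\gamma$ by applying $\Gamma$ to the offset $\zeta'-c-(\zeta_1-t)\nu$. This gives six terms. Each is the product of one offset and one of $s_x,s_y,s_z$, and the latter factor can be absorbed into an $F_i$. By symmetry it suffices to treat the offset at $x$.

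Let $\tilde\phi_w(e)=\frac12(1-|e|^2/w^2)\phi_w(e)$. This function is Lipschitz, $\|\tilde\phi_w\|_1\le1$, and $e\,\phi_w(e)=-w^2\nabla\tilde\phi_w(e)$. The term in question therefore equals
$$R^3w^2\int_{|\nu|\le1}\int\nabla(\tilde\phi_w*A_1)\,(\phi_w*A_2)(\phi_w*A_3)\,dc\,d\nu .$$
The inner integral is at most $C[A_1]([A_2]+[A_3])$ in size. Now use the Cauchy–Schwarz inequality and (A.4). □

**Lemma A.4.** *Let $t\in[20b,1-20b]$, and suppose that no threshold lies in $[t+4\iota b-b,\ t+4\iota b+2b]$.*

1. *If no threshold is within $4R$ of $t$, then (3.1) is $O_P(r\log^{13/2}n)$.*
2. *If $|t-t_l|\le R$, then (3.1) is a weighted mean of values of $h_l$ plus $O_P(r\log^{13/2}n)$.*

**Proof.** Integrating successively in $z',y',c$ and $x'$ shows that $\mu\asymp m^3R^3$ and that the cell condition of Lemma A.2 holds.

Any two points of a triple differ by at least $R$ in the first coordinate. The tubes containing both therefore form a set of $(c,\nu)$ of measure at most $Cw^{d-1}(w/R)^{d-1}$. It follows that $W\le C(wR)^{1-d}$ and that the integral of $W$ over any one point is at most $CR^{2-d}$. Its integral over any two points is at most $CR^2$. The three slabs are disjoint, so a point shared by two triples has the same position in both. Counting triples that share one, two or three points, and using (A.1) and (A.2), we get
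$$\upsilon\le C\Big(\frac1{mR}+\frac1{m^2R^{d+1}}+\frac1{m^3R^{d+2}w^{d-1}}\Big)\le Cr^4\log^{12}n .$$
In particular $\sum W$ and $D^\pm$ are of order $\mu$ with probability tending to one.

When $W>0$, the triple has diameter $O(r)$ and $|\gamma|\le Cw$. In case (1), Taylor's formula gives
$$\Gamma f=\nabla'f(x)\cdot\gamma+O(r^2).$$
In case (2), put $\sigma=(t_l-t)/R\in[-1,1]$ and expand $f$ on both sides of $(t_l,x')$. Near that point, $f$ is an affine function plus $h_l(x')(\zeta_1-t_l)_+$ plus $O(r^2)$. Hence
$$\Gamma f=\nabla'f(x)\cdot\gamma+R\,h_l(x')(s_y-s_x)(s_z\mp\sigma)+O(r^2). \tag{A.5}$$

Besides the middle term of (A.5) and a remainder $O(r^2)\sum W$, the sum $N^\pm$ has three parts.

- *The main noise.* It is $O_P(\mu r^2\log^{13/2}n)$ by Lemma A.2(2).
- *The pilot noise.* It has the same bound by Lemma A.2(3) with $g=Cw$, and (A.2).
- *The gradient bias* $\sum W\{\nabla'f(x)-G^f(t+4\iota b,x')'\}\cdot\gamma$. Given the pilot half, the expression in braces is a function of $x$ alone. It is $O(b)$, by (A.3) and because $\nabla'f$ is Lipschitz. Absorb its components, the densities and the indicators into $F_1,F_2,F_3$. Lemma A.3 bounds the conditional mean by $Cm^3bR^2w^2\le C\mu r^2\log^2n$. The conditional standard deviation is at most $C\mu bw\sqrt\upsilon$, which is negligible.

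Finally, the weights $W(s_y-s_x)(s_z\mp\sigma)/D^\pm$ are nonnegative. Summed over both signs, they add up to $E^+/D^++E^-/D^-$, which is at least 2. Substitution in (3.1) proves the lemma. □

**Lemma A.5.** *Let $f\in\mathcal F(a)$ with $a$ fixed, $v\in\{4r,\rho\}$ and $|t-t_l|\le v$. Then*
$$t-U/J-t_l=O_P\big((vb+n^{-\beta}\log^4n)\log^{1/2}n\big).$$

**Proof.** Let $W$ be the indicator of an admissible pair. Then $\mu\asymp m^2v^{d+1}$ and the cell condition holds. Since $\rho\le v\le4n^{-1/d}$,
$$\upsilon\le\frac C{mv}+\frac C{m^2v^{d+1}}\le Cn^{-2\beta}\log^8n .$$
By (A.3), the noiseless parts of $\hat G^\pm$ are within $O(b)$ of the one-sided gradients at $o_l=(t_l,x')$. By Lemma A.2(3), $J$ is an average of values of $h_l$ plus $o_P(1)$. The function $h_l$ has constant sign, so $|J|\ge a/2$ with probability tending to one.

The quantity $U-(t-t_l)J$ is the average that defines $U$, with $o_l$ in place of $o$. Its noiseless part is $O(vb)$ by Taylor's formula. By Lemma A.2(2) and (3), its noise is $O_P\big(\sqrt{(\upsilon+v^2b^{d-3})\log n}\big)$, and $b^{d-3}\le b^2$. Dividing by $J$ gives the result. □

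We turn to the lower bounds. For a bounded Borel set $Q$ and a function $F$ on $Q^k$, let $\|F\|$ be the infimum of $\sum_j|a_j|$ over all pointwise representations
$$F(x^1,\dots,x^k)=\sum_{j\ge1}a_j\prod_{i=1}^ku_{ji}(x^i),$$
with complex Borel functions $|u_{ji}|\le1$. For vector-valued $F$, take the maximum over components. This norm is complete and submultiplicative, and it dominates the supremum norm. By Fourier inversion, for every Schwartz function $\Psi$ and all real $s_1,\dots,s_k$,
$$\|\Psi(s_1x^1+\dots+s_kx^k)\|\le C\|\hat\Psi\|_1 . \tag{A.6}$$
The inversion integral converges in this norm, since $\omega\mapsto e^{\mathrm i\omega\cdot x}$ is continuous in the supremum norm on $Q$.

Put $\lambda=\log^{-2}n$ and fix an integer $K>1/\delta$. The next lemma says that a random density can imitate a regression function chosen after seeing the design, provided the coefficients of that function are small in this norm.

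**Lemma A.6.** *Fix an integer $D$. Suppose we are given finitely many Borel regions $Q_e\subset[0,1]^d$, each of volume at most $n^{-1-\delta}$, such that every point lies in at most $C\log n$ of them. Suppose also that:*

- *$\psi_e:[0,1]^d\to\mathbb R^D$ vanishes off $Q_e$, and $|\psi_e|\le n^{-\delta}$;*
- *$c_{e,k}:Q_e^k\to\mathbb R^D$ is symmetric, with $\|c_{e,k}\|\le n^{-\delta/2}$ for $1\le k\le K$, and $c_{e,0}=0$.*

*Let $\Omega$ be the event that each region contains at most $K$ design points. On $\Omega$ put $V=\sum_ec_e\cdot\psi_e$, where $c_e$ is $c_{e,k}$ evaluated at the $k$ design points in $Q_e$. Under (G), $P(\Omega)\to1$. Suppose that $T=T_n$ is a nonrandom function such that $\sum_i(V-T)^2(\xi_i)\to0$ in probability, uniformly in $p$.*

*Then there are priors $\Pi_0,\Pi_1$ on pairs $(p,g)$ with $\sup|p-1|\le C/\log n$ and $g=\sum\theta_e\cdot\psi_e$, $\theta_e\in[-1,1]^D$, having the following property. For any $f_0$, the law of the data with $f=f_0+g$ under $\Pi_1$ and the law with $f=f_0+g+T$ under $\Pi_0$ are at total variation distance $o(1)$.*

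**Proof.** First,
$$P(\Omega^c)\le\sum_e(nM|Q_e|)^{K+1}\le Cn^{1-K\delta}\log n\to0 .$$

*Step 1: signed measures with prescribed moments.* Fix a region $Q$. A *state* is a pair $(p,\theta)$, where $p:Q\to[1-\lambda,1+\lambda]$ is Borel and $\theta\in[-1,1]^D$. Let real symmetric functions $F_{k,\mathbf j}$ on $Q^k$ be given for $0\le k\le K$ and $\mathbf j\in\{0,\dots,K\}^D$. We claim that some countably supported signed measure on states, of total variation at most $C\lambda^{-K}\max\|F_{k,\mathbf j}\|$, integrates $p^{\otimes k}\theta^{\mathbf j}$ to $F_{k,\mathbf j}$ for all $k$ and $\mathbf j$.

By inverting a Vandermonde matrix, choose finitely supported signed measures $\mu_k$ on $[-1,1]$ with $\int s^jd\mu_k=1_{\{j=k\}}$ for $0\le j,k\le K$. Products of these measures in $\theta$ isolate a single $\mathbf j$, so only $p$ needs attention.

By taking real parts and polarising, a real symmetric $F$ on $Q^k$ can be written as $\sum a_ju_j^{\otimes k}$ with real $|u_j|\le1$ and $\sum|a_j|\le C\|F\|$. Sum over $j$ the images of $\lambda^{-k}a_j\mu_k$ under $s\mapsto1+\lambda su_j$. The resulting measure has total variation at most $C\lambda^{-k}\|F\|$. Its moments of order below $k$ vanish, and its moment of order $k$ is $F$. Its moments of orders $k+1,\dots,K$ are symmetric and have norm at most $C\|F\|$. Induction on $k$ proves the claim.

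*Step 2: positive measures.* For each state $(p,\theta)$, apply the claim to
$$F_{k,\mathbf j}=p^{\otimes k}\{(\theta+c_k)^{\mathbf j}-\theta^{\mathbf j}\},$$
whose norm is at most $Cn^{-\delta/2}$. This defines a signed kernel $\mathcal K$ on states, with total variation at most $1/2$. Let $\pi_*$ be the point mass at the state $(1,0)$, and put
$$\pi_0=\sum_{j\ge0}\pi_*|\mathcal K|^j,\qquad \pi_1=\pi_0+\pi_0\mathcal K .$$
Both measures are finite and countably supported, and $\pi_1\ge\pi_0-\pi_0|\mathcal K|=\pi_*\ge0$. By construction,
$$\int p^{\otimes k}\theta^{\mathbf j}\,d\pi_1=\int p^{\otimes k}(\theta+c_k)^{\mathbf j}\,d\pi_0 . \tag{A.7}$$

*Step 3: the priors.* Carry out Step 2 in every region. Extend $p_e$ by 1 outside $Q_e$, and put $\bar p=\prod_ep_e=1+O(1/\log n)$ and $p=\bar p/\int\bar p$. For $\jmath=0,1$, let $\Pi_\jmath$ be proportional to $(\int\bar p)^n\prod_e\pi_{\jmath,e}$. The joint law of the states and the design is then proportional to
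$$\prod_e\Big\{\pi_{\jmath,e}(dp_e,d\theta_e)\prod_{i:\,\xi_i\in Q_e}p_e(\xi_i)\Big\}\,d\xi .$$
By (A.7) with $\mathbf j=0$, the law of the design given $\Omega$ is the same under both priors. Given a design in $\Omega$, the $\theta_e$ are independent. Moreover, $\theta_e$ under $\Pi_1$ and $\theta_e+c_e$ under $\Pi_0$ have the same moments up to order $K$.

A region affects at most $K$ responses, each by $O(n^{-\delta})$. Expand the Gaussian density of these responses in $L^1$ to order $K$. Exchanging the two laws in one region then costs $O(n^{-\delta(K+1)})$ in total variation. At most $Cn\log n$ regions contain a design point, so the total cost is $o(1)$.

Thus $f_0+g$ under $\Pi_1$ is indistinguishable from $f_0+g+V$ under $\Pi_0$. Replacing $V$ by $T$ costs at most $E\min\{1,(\sum_i(V-T)^2(\xi_i))^{1/2}\}+o(1)$, which tends to zero. □

Let $\varphi\ge0$ be smooth and supported in $\{1/2\le|X|\le2\}$, with $\sum_{v\in2^{\mathbb Z}}\varphi(X/v)=1$ for $X\ne0$. For three points of the cube, write $X=x-y$ and $Z=z-y$, and let $X_\perp$ be the component of $X$ orthogonal to $Z$. For $n^{-3}\le v\le1$ and $1\le S\le n$, put
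$$G_S=\frac{X_\perp}{|X_\perp|^2}\Big(1-e^{-S^2|X_\perp|^2/(2v^2)}\Big),$$
with $G_S=0$ if $X_\perp=0$. Then
$$G_S\cdot Z=0,\qquad G_S\cdot X=1-e^{-S^2|X_\perp|^2/(2v^2)},\qquad |G_S|\le S/v . \tag{A.8}$$
The next lemma bounds the cost of $G_S$ in the product norm by $S^2$ rather than $S$. This is the counterpart of Lemma A.3.

**Lemma A.7.** *There is a function $\tilde G_S(x,y,z)$ with $\|\tilde G_S\|\le CS^2v^{-1}\log^2n$, such that $|\tilde G_S-G_S|\le n^{-10}$ whenever $|X|\le2v$ and $|Z|\ge2n^{-3}$.*

**Proof.** Let $\Psi(e)=e\exp(-|e|^2/2)$ for $e\in\mathbb R^d$. For every $\tilde v>0$,
$$G_S=\frac{|Z|}{\sqrt{2\pi}\,v\tilde v}\int_0^S\int_{\mathbb R}\Psi\Big(\frac{sX}v-\frac{\sigma Z}{\tilde v}\Big)\,d\sigma\,ds .$$
Indeed, the $\sigma$-integral of the component along $Z$ vanishes. The orthogonal component leaves $v^{-2}X_\perp\int_0^Ss\,e^{-s^2|X_\perp|^2/(2v^2)}ds$, which is $G_S$.

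To define $\tilde G_S$, restrict the integral to $|\sigma|\le8S\log n$, multiply by $\varphi(Z/\tilde v)$, and sum over dyadic $\tilde v\ge n^{-3}$. There are $O(\log n)$ terms. By (A.6), the integrand and the factor $\varphi(Z/\tilde v)|Z|/\tilde v$ have bounded norm. The domain of integration has area $16S^2\log n$, so the norm bound follows.

On the omitted range, the argument of $\Psi$ has length at least $|\sigma|/2-2S\ge|\sigma|/4$. The error is therefore at most $Cn^4e^{-\log^2n}$. □

From now on $r$, $b$ and $\rho$ are redefined. We treat two cases together:

- **(H)** $r=n^{-\alpha-\delta}$ and $\kappa(\zeta)=n^{-\delta}r\,(\zeta_1-\frac12)_+$;
- **(L)** $r=n^{-\beta/2-\delta}$, $\Delta=n^{-\delta}r^2$ and $\kappa(\zeta)=a(\zeta_1-\frac12)_+-a(\zeta_1-\frac12-\Delta)_+$.

Let $\chi\ge0$ be smooth and supported in $[-\frac34,\frac34]$, with $\sum_{k\in\mathbb Z}\chi(\cdot-k)=1$. Then $\chi=1$ on $[-\frac14,\frac14]$. Put
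$$T(\zeta)=\chi\big((\zeta_1-\tfrac12)/r\big)\,\kappa(\zeta).$$
In both cases $|\kappa|\le Cn^{-\delta}r^2$ on $|\zeta_1-\frac12|\le r$. The function $T-\kappa$ is smooth, and its derivatives of orders 0, 1 and 2 are $O(n^{-\delta})$.

**Lemma A.8.** *Let $d\ge6$. In cases (H) and (L) there are regions, functions $\psi_e$ and coefficients $c_{e,k}$ that satisfy the hypotheses of Lemma A.6 for this $T$. Moreover, every sum $\sum\theta_e\cdot\psi_e$ with $\theta_e\in[-1,1]^D$ is smooth, and its derivatives of orders 0, 1 and 2 are uniformly $o(1)$.*

**Proof.** *Step 1: cubes.* Let $\ell_j=4^jr$. Let $j_*$ be the largest $j$ with $\ell_j\le n^{-1/d-\delta}$, and put $b=\ell_{j_*}$. Then $j_*\ge0$ and $nb^d\le1$.

The cubes of level $j$ are the sets $c+[-\ell_j,\ell_j]^d$ with $c\in\{\frac12\}\times\ell_j\mathbb Z^{d-1}$, intersected with $[0,1]^d$. The parent $Q^+$ of $Q$ is a cube of the next level with nearest centre. Let $\omega_Q$ be a rescaled copy of a fixed smooth bump, supported in $Q$ and equal to one on the concentric cube of three quarters the size. For a cube $B$ of level 0, put $\chi_B(\zeta)=\prod_i\chi((\zeta_i-c_i)/r)$, and let $B=B_0\subset B_1\subset\cdots$ be its ancestors. Then $T=\sum_B\chi_B\kappa$, and $\omega_{B_j}=1$ on the support of $\chi_B$.

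To each cube $Q$ of level $j\le j_*$ attach the region $Q^+$ and the vector
$$\psi_Q=\lambda\ell_j^2\,\big(\omega_Q,\ \ \omega_Q\cdot(\zeta-c)/\ell_j,\ \ \chi_Q1_{\{j=0\}}\big)\in\mathbb R^{d+2}.$$
There are $O(\log n)$ levels, each with bounded overlap. This gives the required bounds on volumes, overlap, $|\psi_Q|$ and derivatives.

*Step 2: the interpolant.* With probability tending to one, $\Omega$ holds and no two design points are closer than $2n^{-3}$. Call this event $\Omega'$.

Let $k_B$ be the number of design points in $B$, and let $\bar\kappa_B$ be the mean of $\kappa$ over them, or zero if there are none. Start from $V_0=\sum_B\chi_B\bar\kappa_B$. On $\Omega'$, at a design point $x$,
$$T(x)-V_0(x)=\sum_{B,y,v}\mathcal R,\qquad \mathcal R=k_B^{-1}\chi_B(x)\,\varphi\Big(\frac{x-y}v\Big)\{\kappa(x)-\kappa(y)\}.$$
Here $y$ runs over the other design points in $B$, and $v$ over the dyadic numbers in $[n^{-3},4\sqrt d\,r]$.

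Put $\ell(v)=r$ in case (H) and $\ell(v)=r^2/v$ in case (L). Then
$$\big\|\varphi((x-y)/v)\{\kappa(x)-\kappa(y)\}\big\|\le Cn^{-\delta}v\,\ell(v). \tag{A.9}$$
In case (L) this follows from (A.6) and $|\kappa|\le a\Delta$. In case (H), split according to the sides of $\frac12$ on which $x_1$ and $y_1$ lie. If both are on the right, apply (A.6) to $X_1\varphi(X/v)$. If only $x_1$ is on the right, replace $\kappa(x)$ by $\kappa(x)1_{\{x_1\le1/2+2v\}}$, which does not change the product. The case of $y_1$ is symmetric, and the product vanishes if both are on the left.

Let $i$ be the least $j\ge0$ with $\ell_j\ge\ell(v)$, so that $\ell_i\asymp\ell(v)$. Obtain $V$ from $V_0$ by adding the following correction for each $(B,x,y,v)$.

- (a) If $i\le j_*$ and $B_i$ contains no design point besides $x$ and $y$, add $\mathcal R\,\omega_{B_i}(\zeta)\,X\cdot(\zeta-y)/|X|^2$.
- (b) If $i\le j_*$ and $B_i$ contains exactly one further point $z$, let $j\le j_*$ be the largest level at which $B_j$ contains only $x,y,z$. Add $\mathcal R\,\omega_{B_j}(\zeta)\,\tilde G_S\cdot(\zeta-y)$, where $S=(\ell_j/\ell_i)^{1/2}$.
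- (c) Otherwise add nothing.

By (A.8) and Lemma A.7, each correction vanishes at every design point other than $x$, up to $O(n^{-10})$. Hence on $\Omega'$,
$$T(x)-V(x)=\sum_{B,y,v}\mathcal R\,\mathcal E+O(n^{-9}), \tag{A.10}$$
where $\mathcal E$ equals $0$, $e^{-S^2|X_\perp|^2/(2v^2)}$ and $1$ in cases (a), (b) and (c). The sum has boundedly many nonzero terms.

*Step 3: the coefficients.* Fix a cube $Q$ of level $j$ and $k\le K$ points in $Q^+$. The coefficient of $\psi_Q$ in $V$ is a symmetric function of these points. The contribution of $V_0$ is a sum of boundedly many product functions, and has norm at most $Cn^{-\delta}/\lambda$.

For the corrections, fix $v$ and the points that play the roles of $x,y,z$. There are $O(\log n)$ such choices. The condition that the remaining points lie outside $Q$ is a product of indicators. Maximality of $j$ in (b) means that $k>3$ or $j=j_*$.

We must also sum over the cubes $B$ with $B_j=Q$. In (a) we have $k_B=2$. In (b) we have $k_B^{-1}1_{B_i}(z)=\frac121_{B_i}(z)-\frac161_B(z)$. Take independent random signs $\sigma_B$ and $\sigma'_A$, where $A$ runs over the cubes of level $i$. Then
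$$\sum_B\chi_B(x)1_B(y)1_{B_i}(z)=E\Big[\sum_B\sigma_B\sigma'_{B_i}\chi_B(x)\cdot\sum_B\sigma_B1_B(y)\cdot\sum_A\sigma'_A1_A(z)\Big].$$
Each of the three factors is bounded, so this sum has bounded norm. The same argument applies with $1_B(z)$ in place of $1_{B_i}(z)$, or with no factor in $z$.

In (a), the factor $X/|X|^2$ may be multiplied by a smooth cutoff to $|X|\asymp v$, and then has norm at most $C/v$ by (A.6). So by (A.9) and Lemma A.7, in both (a) and (b) the vector multiplying $\omega_Q(\zeta)(\zeta-y)$ has norm at most
$$Cn^{-\delta}v\ell_i\cdot(\ell_j/\ell_i)\,v^{-1}\log^2n=Cn^{-\delta}\ell_j\log^2n .$$
Since $|y-c|\le C\ell_j$, we obtain $\|c_{Q,k}\|\le Cn^{-\delta}\log^5n\le n^{-\delta/2}$.

*Step 4: the error.* Condition on two design points $x,y\in B$ with $|X|\ge v/2$. We claim that
$$E(\mathcal E^2\mid x,y)\le C\min\{1,\ell(v)/b\}^{(3d-1)/2}. \tag{A.11}$$
This is trivial if $i>j_*$, so let $i\le j_*$. Case (c) then has probability at most $C(n\ell_i^d)^2\le C(\ell_i/b)^{2d}$.

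In case (b), $\mathcal E^2\le\exp\{-S^2\sin^2\angle(X,Z)/4\}$. The integral of this bound over $z\in B_i$ is at most $C\ell_i^dS^{1-d}$. If $j<j_*$, a fourth point must lie in $B_{j+1}$, which has probability at most $C(\ell_j/b)^d$. For $j=j_*$ this last bound is trivial. Case (b) therefore contributes at most
$$C\Big(\frac{\ell_i}b\Big)^d\sum_{j=i}^{j_*}\Big(\frac{\ell_i}{\ell_j}\Big)^{(d-1)/2}\Big(\frac{\ell_j}b\Big)^d\le C\Big(\frac{\ell_i}b\Big)^{(3d-1)/2}. \tag{A.12}$$
This proves (A.11).

By (A.9), $|\mathcal R|\le Cn^{-\delta}v\ell(v)$. In case (H), the expected number of $(B,x,y)$ with $\mathcal R\ne0$ at scale $v$ is at most $Cn^2rv^d$. By (A.10), (A.11) and the Cauchy–Schwarz inequality,
$$E\,1_{\Omega'}\sum_i(V-T)^2(\xi_i)\le Cn^{2-2\delta}r^{d+5}(r/b)^{(3d-1)/2}+o(1).$$
Here $r/b\asymp n^{1/d-\alpha}$, and by (2.2),
$$2-\alpha(d+5)+\Big(\frac1d-\alpha\Big)\frac{3d-1}2=0 .$$
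So the bound tends to zero.

In case (L), the expected number is at most $Cn^2(v+\Delta)v^d$. Put $\rho=r^2/b$, so that $\Delta\le\rho\le Cn^{1/d-\beta}$. Since $(3d-1)/2>d+1$, the corresponding bound is, up to $o(1)$,
$$Cn^{2-2\delta}r^4\sum_v(v+\Delta)v^d\min\{1,\rho/v\}^{(3d-1)/2}\le Cn^{2-2\delta}r^4\rho^{d+1}\le Cn^{-2\delta}.\qquad\square$$

**Proof of Theorem 3.1.** We may assume $d\ge5$, and $r,b,\rho$ again have the values given in Section 3.

Each actual response differs from $f(X_i)+\varepsilon_i$ by $O(1/n)$. On the pilot event this changes (3.1) by $O(1/(nr))$, $U$ by $O(1/n)$ and $J$ by $O(1/(nb))$. These changes are negligible in Lemmas A.4 and A.5. It therefore suffices to bound the probabilities of events defined by $(X_i,\varepsilon_i)$ alone. By Lemma A.1 and (A3), we may take the $X_i$ to be i.i.d. and independent of the noise.

By Markov's inequality, with probability tending to one at least $19/20$ of the blocks are quiet. Condition on such a noise sequence. The blocks are then independent.

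For a given $t$, the three pilot intervals in Lemma A.4 are disjoint, and at most one of them contains a threshold. So Lemma A.4 applies to a fraction at least $2/3-1/20$ of the blocks. In each of these, the error is at most $r\log^7n$ with probability $1-o(1)$. By Hoeffding's inequality, the median satisfies the same bound except with probability $e^{-cu}$, for some $c>0$. The same argument applies to Lemma A.5, with the bound $(vb+n^{-\beta}\log^4n)\log n$. Only $O(n)$ grid values of $t$ occur, so all these bounds hold simultaneously with probability tending to one.

On this event, every selected $t$ is within $4r$ of a threshold. Each threshold has a grid point within $r$, and that point is selected because $h_l$ has constant sign and $|h_l|\ge3r\log^7n$. The $8r$-division thus has exactly $q$ groups, and $|\tilde t_l-t_l|\le4r$. Lemma A.4(2) with $R=10r$ gives the bound on $\hat h_l$.

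For part (2), the error of $\hat T_{4r}(\tilde t_l)$ is at most $(4rb+n^{-\beta}\log^4n)\log n$. This is $o(\rho)$, because $r\le n^{-1/d}$ and $\beta<3/d$. Hence $|\bar t_l-t_l|\le\rho$. The second pass then has error at most
$$(\rho b+n^{-\beta}\log^4n)\log n\le n^{-\beta}\log^7n.\qquad\square$$

**Proof of Theorem 3.2.** For the three problems take, respectively:

1. case (H) and $f_0=0$;
2. case (H) and $f_0=a(\zeta_1-\frac12)_+$;
3. case (L) and $f_0=a(\zeta_1-\frac12-\Delta)_+$.

If $d\ge6$, Lemmas A.6 and A.8 give priors under which $f_0+g$ and $f_0+g+T$ are asymptotically indistinguishable. If $d\le5$, take $g=0$ and $p=1$. The same conclusion holds, because
$$E\sum_iT^2(\xi_i)\le Cn^{1-2\delta}r^5\to0 .$$

The functions $g$ and $T-\kappa$ are smooth, with derivatives of orders 0, 1 and 2 tending to zero. Hence $f_0+g$ and $f_0+g+T$ satisfy (A1), and they have the same thresholds and heights as $f_0$ and $f_0+\kappa$. The separation is $n^{-\alpha-2\delta}$ in the first two problems and $n^{-\beta-3\delta}$ in the third. Running the construction with $\delta/2$ or $\delta/3$ in place of $\delta$ gives the theorem. □

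**Proof of Theorem 3.3.** Repeat the construction of Lemma A.8 in case (H), with $r=n^{-\alpha_*-\delta}$. This is possible because $\alpha_*>1/d$. In rule (b), use $G_S$ itself, with $S=\ell_j/\ell_i$.

Only supremum norms are now needed. By (A.8), the vector multiplying $\omega_Q(\zeta)(\zeta-y)$ in a correction at level $j$ has length at most $Cn^{-\delta}\ell_j$. On $\Omega'$, each cube receives boundedly many nonzero corrections. So $V$ is smooth, with derivatives of orders 0, 1 and 2 tending to zero.

In (A.12), the exponent $(d-1)/2$ becomes $d-1$. The exponent in (A.11) therefore becomes $2d-1$, and
$$E\,1_{\Omega'}\sum_i(V-T)^2(\xi_i)\le Cn^{2-2\delta}r^{d+5}(r/b)^{2d-1}+o(1).$$
This tends to zero, because $2-\alpha_*(d+5)+(1/d-\alpha_*)(2d-1)=0$.

Take $f_0=V$ and $f_1=T$. Given the design, the two Gaussian laws are at total variation distance at most $\frac12\{\sum_i(V-T)^2(\xi_i)\}^{1/2}$. The height of $f_1$ is $n^{-\alpha_*-2\delta}$, so replacing $\delta$ by $\delta/2$ completes the proof. □
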